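\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\eps}{\varepsilon}

\title{\Large Optimal family-wise error control without exchangeability:\\
NP-hardness and an approximation scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The most powerful procedure under strong family-wise error control can be computed for many hypotheses when they are exchangeable. We study what remains possible without that symmetry. The $K$ $p$-values are independent, with known, positive, non-increasing alternative densities, and the objective is weighted average power when all hypotheses are false. For every fixed rational level and every $\delta>0$, approximating the optimal power within $K^{-\delta}$ is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no valid polynomial-time procedure comes that close to the optimum on every model. This holds when only the weights differ, or only the densities, and by a factor of at most $1+\delta$. In the other direction, suppose that the power curves belong to a family of finite Vapnik--Chervonenkis dimension, as do those of normal tests with arbitrary effect sizes and sample sizes. Then, for arbitrary weights and fixed $\eps>0$, a randomised procedure with finite-sample error control attains a fraction $1-\eps$ of the optimal power in quasi-polynomial time. The scheme rests on two structural results: Lagrangian policies are monotone in the $p$-values, and small relative perturbations of the individual tests change the optimal power by a factor that does not depend on $K$.
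\end{abstract}

\section{Introduction}

The hypotheses in a confirmatory study are seldom interchangeable. Subgroups differ in size, treatments differ in their anticipated effects, and some conclusions matter more than others. Given a model for each of $K$ tests and a weight for each discovery, one would like to maximise power while keeping the family-wise error rate (FWER) at most $\alpha$, whichever hypotheses are true.

Heterogeneity has mostly been handled by optimising within a restricted class, such as weighted Bonferroni or \v{S}id\'ak procedures \citep{Spjotvoll,Pena,Dobriban}. Optimal solutions in much wider classes are available for two subpopulations or two hypotheses \citep{Rosenblum,HKR}. \citet{RHPA} expressed the exchangeable problem as an infinite linear program with $K$ error constraints, and solved it for $K=3$. For monotone procedures that must be valid under arbitrary alternatives, \citet{KHR} give a heuristic construction for general $K$.

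\citet{DHa} made the exchangeable program computable for general $K$. Their algorithm, SPOT, evaluates the constraints through elementary symmetric polynomials and uses the fact that error rates decrease in every Lagrange multiplier. They identify the exchangeable product model as their main restriction. They leave open the extensions to non-exchangeable hypotheses and to weighted power, and suggest that monotonicity might survive. Their later procedure \citep{DHb} accommodates heterogeneous blocks, but is optimal only among rules that treat the blocks separately.

Without symmetry there are $2^K-1$ error constraints. This count alone does not show that the problem is hard. The model is still a product of one-dimensional experiments, each with an explicit most powerful test, and nothing in its description couples one hypothesis to another.

We prove that the problem is nevertheless NP-hard, even to solve within $K^{-\delta}$ (Theorem~\ref{thm:hard}). Unequal weights suffice, and so do unequal densities. Thus neither extension has an algorithm that is polynomial in both $K$ and the inverse accuracy, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The coupling is created by optimality itself. A very large $p$-value in one group is evidence that true nulls are present, and a good policy responds by tightening its thresholds in other groups. We design the tests so that these responses encode a graph.

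We then show how to approximate the optimum. The monotonicity principle does survive, and it holds in the data as well as in the multipliers (Theorem~\ref{thm:mono}). Monotonicity in the data permits a thinning argument. If a random fraction $\eps$ of the true nulls is turned into alternatives, the rejection set can only grow, so at most a fraction $\eps$ of the error probability disappears. One consequence is that every test can be rounded to relative accuracy $\eps$ at a total cost of $O(\eps)$, however many tests there are (Theorem~\ref{thm:stable}). Another is that, with $n$ types of hypotheses, only $(2+\eps^{-1}\log K)^n$ constraints need to be imposed (Theorem~\ref{thm:types}).

Together these results give a quasi-polynomial approximation scheme for arbitrary weights and any family of power curves of finite Vapnik--Chervonenkis (VC) dimension (Theorem~\ref{thm:vc}). Its benchmark is the best of all valid policies. To our knowledge, neither a hardness result nor such a scheme was previously available for this problem. Standard tools are credited where they are used.

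\section{Problem formulation}

\subsection{Setup and notation}

Fix $0<\alpha<1$ and $K\ge2$, and write $[K]=\{1,\dots,K\}$.

\begin{assumption}[Heterogeneous product model]\label{as:model}
The $p$-values $u_1,\dots,u_K$ are independent. If hypothesis $i$ is true, $u_i$ is uniform on $[0,1]$. If it is false, $u_i$ has a known distribution function $G_i$, whose density $g_i$ is non-increasing and positive on $[0,1)$.
\end{assumption}

We call $G_i$ the \emph{power curve} of test $i$. It is concave, and $G_i(s)\ge s$. A \emph{model} consists of the power curves and weights $c_i\ge0$ with $\sum_ic_i=1$. Let $P_N$ be the law of $u=(u_1,\dots,u_K)$ when $N\subseteq[K]$ is the set of true nulls.

A \emph{policy} is a measurable, possibly randomised, rejection set $R=R(u)\subseteq[K]$. With $c(R)=\sum_{i\in R}c_i$, its power and error rates are
\[
\Pi(R)=\E_{P_\emptyset}\,c(R),\qquad F_N(R)=P_N(R\cap N\ne\emptyset).
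\]
These quantities average over the policy's own randomisation. The policy is \emph{valid} if $F_N(R)\le\alpha$ for all $N$, and $\Pi^*$ is the supremum of the power over valid policies. A common density with $c_i=1/K$ gives the problem of \citet{DHa}.

Rejecting everything with probability $\alpha$ shows that $\Pi^*\ge\alpha$. To \emph{scale} a policy by $\rho\in[0,1]$ is to run it with probability $\rho$ and otherwise reject nothing. This multiplies its power and all its error rates by $\rho$.

A policy is \emph{monotone} if, for each value of its randomisation, $u\le u'$ componentwise implies $R(u')\subseteq R(u)$. This is the weak monotonicity of \citet{HKR}. A quantile coupling gives the following fact.

\medskip\noindent\textbf{Fact A.} \emph{Let $R$ be monotone, and let $x$ have independent coordinates, each stochastically at least as large as under $P_N$. Then $\pr\{R(x)\cap N\ne\emptyset\}\le F_N(R)$.}

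\subsection{Likelihood ratios and the Lagrangian}

Put $w_i=1/g_i(u_i)$ and $w^N=\prod_{i\in N}w_i=dP_N/dP_\emptyset$. For multipliers $\mu=(\mu_N)\ge0$,
\begin{equation}\label{eq:lagr}
\begin{gathered}
\Pi(R)-\sum_N\mu_NF_N(R)=\E_{P_\emptyset}S_\mu(R,u),\\
S_\mu(R,u)=c(R)-\sum_{N:\,N\cap R\ne\emptyset}\mu_Nw^N .
\end{gathered}
\end{equation}

Hypotheses have the same \emph{type} if they share both power curve and weight. Suppose that there are $n$ types, occupying blocks $I_1,\dots,I_n$ of sizes $K_1,\dots,K_n$. The \emph{profile} of $N$ is the vector $M$ with $M_a=|N\cap I_a|$, and $|M|=\sum_aM_a$. Let $\pi_M$ be the uniform distribution on sets with profile $M$, and put $F_M=\sum_N\pi_M(N)F_N$. Writing $e_l$ for the $l$th elementary symmetric polynomial, we have
\begin{equation}\label{eq:esp}
\begin{gathered}
\sum_{N:\,N\cap R\ne\emptyset}\pi_M(N)\,w^N=L_M([K])-L_M([K]\setminus R),\\
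L_M(A)=\prod_{a=1}^n\binom{K_a}{M_a}^{-1}e_{M_a}(w_i:i\in A\cap I_a).
\end{gathered}
\end{equation}
For one type this is equivalent to the coefficient formulas of \citet{DHa,DHc}.

\subsection{Computational model}

A \emph{procedure} is a randomised algorithm that receives a model and the $p$-values, and returns a rejection set. It is valid if it defines a valid policy for each model. For the lower bounds, the input lists all $K$ weights and densities. The weights are rational, the densities are piecewise linear with rational coefficients and breakpoints, and time is measured in bit operations. For the upper bounds we count arithmetic operations, evaluations of $g_i$ or $G_i$, and random draws.

The randomised exponential time hypothesis states that 3-SAT on $n$ variables has no bounded-error algorithm with running time $2^{o(n)}$.

\section{Main results}

\subsection{Hardness without exchangeability}

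We consider two small departures from exchangeability. The class $\mathcal D_\delta$ consists of the models with equal weights and $g_i\le(1+\delta)g_j$ for all $i,j$. The class $\mathcal W_\delta$ consists of the models with a common density and $c_i\le(1+\delta)c_j$ for all $i,j$.

\begin{theorem}[Hardness]\label{thm:hard}
Fix rational numbers $\alpha,\delta\in(0,1)$. The following statements hold for each of the classes $\mathcal D_\delta$ and $\mathcal W_\delta$.
\begin{enumerate}
\item[(a)] It is NP-hard to approximate $\Pi^*$ within additive error $K^{-\delta}$.
\item[(b)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no valid polynomial-time procedure has power at least $\Pi^*-K^{-\delta}$ on every model in the class.
\item[(c)] Under the randomised exponential time hypothesis, no valid polynomial-time procedure has power at least $\Pi^*-(\log K)^{-600}$ on every model in the class. Under the same hypothesis, no valid procedure attains $\Pi^*-\eps$ for every $\eps>0$ and every model in the class in time $2^{o(n)}$ times a polynomial in $1/\eps$ and the input length, where $n$ is the number of types.
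\end{enumerate}
\end{theorem}

The proof is in Supplementary Section~\ref{sec:hard}. The hard models also satisfy the regularity conditions of \citet[Assumptions~3--5]{DHa}, with constants that are polynomial in $K$ or $1/K$. All numbers in their description have $O(\log K)$ bits.

The reduction builds a reference policy $R^0$ whose error rate, near its maximum, is a quadratic function of the profile $M$. Because $M$ is an integer vector, the maximum exceeds $\alpha$ exactly when a given graph has a large independent set. This only shows that one policy is hard to check. The main step is to make $R^0$ almost maximise the Lagrangian for every profile that could encode such a set. A violation by $R^0$ then forces a loss of power on all valid policies.

\subsection{Monotonicity in the multipliers and the data}

\begin{theorem}[Joint monotonicity]\label{thm:mono}
Let Assumption~\ref{as:model} hold. For $\mu\ge0$ and $u\in[0,1)^K$, the set function $S_\mu(\cdot,u)$ is supermodular and has a largest maximiser $R^\mu(u)$. If $\mu\le\mu'$ and $u\le u'$, then $R^{\mu'}(u')\subseteq R^\mu(u)$. Moreover, $\Pi^*$ is the supremum of the power over valid monotone policies.
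\end{theorem}

The proof, in Supplementary Section~\ref{sec:mono}, uses the lattice argument of \citet{Topkis}. We set $R^\mu(u)=\emptyset$ on the null event that some $u_i=1$.

\begin{remark}
Take a common density, equal weights, and $\mu_N=\mu_\gamma/\binom K\gamma$ for $|N|=K-\gamma$. By \eqref{eq:esp}, exchanging a rejected $p$-value for a smaller retained one cannot decrease $S_\mu$. Hence $R^\mu$ is the longest maximising block of smallest $p$-values, which is the policy that SPOT returns for these multipliers. \citet[\S5.1]{DHa} caution that this policy may fail to be monotone in the $p$-values. Theorem~\ref{thm:mono} shows that it is always monotone. By Fact~A, its error rates do not increase when independent null $p$-values are conservative or the true effects are weaker than assumed.
\end{remark}

\subsection{Stability that does not deteriorate with \texorpdfstring{$K$}{K}}

\begin{definition}\label{def:imitate}
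Let $\eps,\kappa\ge0$. A power curve $G'$ \emph{$(\eps,\kappa)$-imitates} $G$ if, for every $s\in[0,1]$, with $\Delta=G(s)-s$,
\begin{equation}\label{eq:imitate}
G'\bigl(s+\eps\min\{s,\Delta\}+\kappa\bigr)\ \ge\ G(s)-\eps\min\{1-G(s),\Delta\}-\kappa .
\end{equation}
Here $G'(s)=1$ for $s>1$.
\end{definition}

When $\kappa=0$, this asks that each test available under $G$ can be matched under $G'$ with both error probabilities inflated by a factor of at most $1+\eps$. Neither may increase by more than $\eps$ times the excess of power over size.

\begin{theorem}[Stability]\label{thm:stable}
Consider two models that satisfy Assumption~\ref{as:model} and have the same weights. If $G_i'$ $(\eps,\kappa)$-imitates $G_i$ for every $i$, then
\[
\Pi^*(G_1',\dots,G_K')\ \ge\ (1-5\eps-2K\kappa/\alpha)\,\Pi^*(G_1,\dots,G_K).
\]
\end{theorem}

The proof is in Supplementary Section~\ref{sec:stable}. The case $\eps=\kappa=0$ follows from the comparison of experiments of \citet{Blackwell}. Bounds based on total variation, such as \citet[Theorem~3.10]{DHb}, add the errors of the separate tests, as our term $K\kappa$ does. The relative error $\eps$ is paid only once.

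\subsection{The algorithm and its guarantee}

Algorithm~\ref{alg:main} keeps only those profiles whose entries lie on a geometric grid. For multipliers $\lambda=(\lambda_M)$ on these profiles, $R^\lambda$ denotes $R^\mu$ with $\mu=\sum_M\lambda_M\pi_M$. The multipliers follow a stochastic subgradient recursion, of the kind used to find least favourable distributions by \citet{EMW} and \citet{AF}.

\begin{algorithm}[ht]
\caption{Near-optimal testing with $n$ types of hypotheses}\label{alg:main}
\begin{algorithmic}[1]
\Require the model, $\alpha$, $\eps$, and the observed $p$-values $u$
\State Let $\mathcal J$ be the set of profiles with every $M_a\in\{0\}\cup\{\lceil(1-\eps)^{-j}\rceil:j=0,1,\dots\}$
\State Set $J\gets|\mathcal J|$, $\eta\gets\eps\alpha/J$, $T\gets\lceil3J/(\eps\alpha)^3\rceil$ and $\lambda\gets0$
\State Draw $t^*$ uniformly from $\{0,\dots,T-1\}$
\For{$t=1,\dots,t^*$}
\State For each $M\in\mathcal J$, draw $N\sim\pi_M$ and $x\sim P_N$, and set $X_M\gets I\{R^\lambda(x)\cap N\ne\emptyset\}$
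\State For each $M\in\mathcal J$, set $\lambda_M\gets\max\{0,\lambda_M+\eta(X_M-\alpha)\}$
\EndFor
\Ensure $R^\lambda(u)$ with probability $(1-\eps)/(1+\eps)$, and otherwise $\emptyset$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Finitely many types]\label{thm:types}
Let Assumption~\ref{as:model} hold with $n$ types, and let $0<\eps\le1/3$. Algorithm~\ref{alg:main} is monotone and valid, and has power at least $(1-3\eps)\Pi^*$. It uses $J\le(2+\eps^{-1}\log K)^n$ multipliers and $J^3(\eps\alpha)^{-3}K^{O(1)}$ operations.
\end{theorem}

For fixed $n$ the scheme is fully polynomial. In the exchangeable case, it needs $O(\eps^{-1}\log K)$ multipliers in place of $K$. Its validity holds in finite samples and includes the simulation error. When $\alpha$ is fixed and $K$ and $1/\eps$ are polynomial in $n$, the cost is $2^{O(n\log n)}$, to be compared with the conditional lower bound in Theorem~\ref{thm:hard}(c).

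In applications every hypothesis may have its own type. Theorem~\ref{thm:stable} allows the types to be merged. Define the VC dimension of a family $\mathcal G$ of power curves to be that of the regions $\{(s,v):v\le G(s)\}$, $G\in\mathcal G$.

\begin{theorem}[Approximation scheme]\label{thm:vc}
Let Assumption~\ref{as:model} hold, with arbitrary weights and with all $G_i$ in a family of VC dimension $d<\infty$. Let $0<\eps\le1/3$ and $\ell=\eps^{-1}\log\{K/(\eps\alpha)\}$. There is a valid monotone procedure with power at least $(1-\eps)\Pi^*$ that uses
\[
\exp\{O(\ell^{\,2d+1}\log\ell)\}
\]
operations, where the implied constant depends only on $d$.
\end{theorem}

Theorems~\ref{thm:types} and~\ref{thm:vc} are proved in Supplementary Sections~\ref{sec:types} and~\ref{sec:vc}.

A family whose curves are pointwise ordered has $d\le1$. Examples are one-sided normal tests with arbitrary effect sizes and sample sizes, the corresponding two-sided tests, and the beta alternatives $G(s)=s^\theta$ with $0<\theta\le1$. Finite unions of such families also have finite dimension. No smoothness or bound on the signal strength is required. A common density has $d=0$, so for fixed $\eps$ and $\alpha$ weighted power can be approximated in $K^{O(\log\log K)}$ operations. This case contains the hard class $\mathcal W_\delta$.

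\section{Discussion}

\subsection{Summary of contributions}

The two features that make SPOT work behave differently once exchangeability is dropped. Monotonicity extends to every model satisfying Assumption~\ref{as:model}. Fully polynomial computation extends to a bounded number of types, but not to general models unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For families of finite VC dimension, any fixed fraction of the optimal power below one can still be attained in quasi-polynomial time.

\subsection{Limitations}

Theorem~\ref{thm:hard} is a worst-case statement, with large exponents that we have not optimised. It does not show that heterogeneous normal means are hard. The running times in Theorems~\ref{thm:types} and~\ref{thm:vc} are theoretical bounds, and we report no numerical study.

Our procedures are randomised, and their error rates average over their own simulation draws. Like SPOT, they rely on independence and on the specified alternatives. Fact~A protects against weaker effects than those specified, but not against stronger ones. The proof of monotonicity uses the fact that power is evaluated when all hypotheses are false.

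\subsection{Extensions}

We do not know whether the VC condition in Theorem~\ref{thm:vc} can be removed, or whether its running time can be made polynomial for each fixed $\eps$. Theorem~\ref{thm:hard} excludes neither. The $k$-FWER and the false discovery rate would need a different argument, since their losses are not submodular in the rejection set.

\begin{thebibliography}{99}\small
\bibitem[Aradillas Fern\'andez et al.(2025)]{AF} Aradillas Fern\'andez, A., Blanchet, J., Montiel Olea, J.~L., Qiu, C., Stoye, J. and Tan, L. (2025). Approximate least-favorable distributions and nearly optimal tests via stochastic mirror descent. arXiv:2511.16925.
\bibitem[Blackwell(1953)]{Blackwell} Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Ann. Math. Statist.} 24, 265--272.
\bibitem[Dobriban et al.(2015)]{Dobriban} Dobriban, E., Fortney, K., Kim, S.~K. and Owen, A.~B. (2015). Optimal multiple testing under a Gaussian prior on the effect sizes. \emph{Biometrika} 102, 753--766.
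\bibitem[Dubey and Huo(2026a)]{DHa} Dubey, P. and Huo, X. (2026a). Optimal multiple testing under family-wise error control: elementary symmetric polynomials and a scalable algorithm. arXiv:2604.10986.
\bibitem[Dubey and Huo(2026b)]{DHb} Dubey, P. and Huo, X. (2026b). BOOST: power-optimal strong-FWER testing for block-structured multiplicity. arXiv:2605.27664.
\bibitem[Dubey and Huo(2026c)]{DHc} Dubey, P. and Huo, X. (2026c). Federated multiple testing with quantized $p$-values under family-wise error control. arXiv:2609.19708.
\bibitem[Elliott et al.(2015)]{EMW} Elliott, G., M\"uller, U.~K. and Watson, M.~W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. \emph{Econometrica} 83, 771--811.
\bibitem[Erd\H{o}s and Tur\'an(1941)]{ET} Erd\H{o}s, P. and Tur\'an, P. (1941). On a problem of Sidon in additive number theory, and on some related problems. \emph{J. London Math. Soc.} 16, 212--215.
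\bibitem[Garey et al.(1976)]{GJS} Garey, M.~R., Johnson, D.~S. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.} 1, 237--267.
\bibitem[Heller et al.(2023)]{HKR} Heller, R., Krieger, A. and Rosset, S. (2023). Optimal multiple testing and design in clinical trials. \emph{Biometrics} 79, 1908--1919.
\bibitem[Impagliazzo et al.(2001)]{IPZ} Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63, 512--530.
\bibitem[Iwata et al.(2001)]{IFF} Iwata, S., Fleischer, L. and Fujishige, S. (2001). A combinatorial strongly polynomial algorithm for minimizing submodular functions. \emph{J. ACM} 48, 761--777.
\bibitem[Johnson and Szegedy(1999)]{JS} Johnson, D.~S. and Szegedy, M. (1999). What are the least tractable instances of max independent set? \emph{Proc. 10th ACM--SIAM Symp. Discrete Algorithms}, 927--928.
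\bibitem[Karmakar et al.(2025)]{KHR} Karmakar, R., Heller, R. and Rosset, S. (2025). The bottom-up approach for powerful testing with FWER control. arXiv:2511.13624.
\bibitem[Neely(2010)]{Neely} Neely, M.~J. (2010). \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool.
\bibitem[Pe\~na et al.(2011)]{Pena} Pe\~na, E.~A., Habiger, J.~D. and Wu, W. (2011). Power-enhanced multiple decision functions controlling family-wise error and false discovery rates. \emph{Ann. Statist.} 39, 556--583.
\bibitem[Rosenblum et al.(2014)]{Rosenblum} Rosenblum, M., Liu, H. and Yen, E.-H. (2014). Optimal tests of treatment effects for the overall population and two subpopulations in randomized trials, using sparse linear programming. \emph{J. Amer. Statist. Assoc.} 109, 1216--1228.
\bibitem[Rosset et al.(2022)]{RHPA} Rosset, S., Heller, R., Painsky, A. and Aharoni, E. (2022). Optimal and maximin procedures for multiple testing problems. \emph{J. R. Statist. Soc. B} 84, 1105--1128.
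\bibitem[Sauer(1972)]{Sauer} Sauer, N. (1972). On the density of families of sets. \emph{J. Combin. Theory A} 13, 145--147.
\bibitem[Schrijver(2000)]{Schrijver} Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. \emph{J. Combin. Theory B} 80, 346--355.
\bibitem[Spj{\o}tvoll(1972)]{Spjotvoll} Spj{\o}tvoll, E. (1972). On the optimality of some multiple comparison procedures. \emph{Ann. Math. Statist.} 43, 398--411.
\bibitem[Topkis(1978)]{Topkis} Topkis, D.~M. (1978). Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26, 305--321.
\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}
\begin{center}\Large Supplementary Material\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

We reduce from the following problem: given a cubic graph $([n],E)$ and $k\in[n]$, decide whether it has an independent set of size $k$. For graphs of maximum degree three this problem is NP-complete \citep{GJS}, and a $2^{o(n)}$ algorithm for it would give one for 3-SAT \citep{IPZ,JS}. Both facts pass to cubic graphs. For each missing edge at a vertex, attach a copy of the complete graph on four vertices with one edge subdivided, joined through the subdividing vertex. Each copy raises the independence number by exactly two.

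In this subsection $n$ is sufficiently large, and implied constants depend only on $\alpha$ and $\delta$.

\subsubsection*{Encoding the graph}

Put
\[
B=n^4,\qquad m=nB+k,\qquad D=3n^3,\qquad \sigma_a=2na^2+a\quad(a\in[n]).
\]
Then $0<\sigma_a\le D$ and $nD=O(m)$. The $\sigma_a$ form a Sidon set, in the manner of \citet{ET}: for $a\ne b$, the difference $\sigma_b-\sigma_a$ determines $(a,b)$. Indeed, its residue modulo $2n$ determines $b-a$, and its value then determines $b+a$.

For integers $|j|\le D$ we may therefore define $\psi(0)=4$, $\psi(\sigma_b-\sigma_a)=1$ whenever $ab\in E$, and $\psi(j)=0$ otherwise. Let
\[
Q(j)=5(j+D+1)+\psi(j),\qquad Q(-D-1)=0,\qquad d_j=Q(j)-Q(j-1)\in[1,9],
\]
and set
\begin{align*}
\mathcal Q(M)&=\sum_{a,b}M_a\bigl(M_b-I\{a=b\}\bigr)\,Q(\sigma_b-\sigma_a),\\
\mathcal Q_0&=5(D+1)m(m-1)+4nB(B-1)+3nB^2+14Bk=O(m^3).
\end{align*}

\begin{lemma}\label{lem:quad}
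If the graph has an independent set of size $k$, then $\mathcal Q(M)=\mathcal Q_0$ for some $M\in\{B,B+1\}^n$ with $|M|=m$. Otherwise $\mathcal Q(M)\ge\mathcal Q_0+2$ for every integer vector $M$ with $|M|=m$.
\end{lemma}

\begin{proof}
The terms $5(\sigma_b-\sigma_a)$ cancel by antisymmetry, so for $|M|=m$,
\[
\mathcal Q(M)=5(D+1)m(m-1)+4\sum_aM_a(M_a-1)+2\sum_{ab\in E}M_aM_b .
\]
Write $M_a=B+z_a$, so that $\sum_az_a=k$, and let $h(z)=z(z-1)$. Every vertex has degree three, and $h(z_a+z_b)=h(z_a)+h(z_b)+2z_az_b$. Hence
\[
\mathcal Q(M)-\mathcal Q_0=4\sum_ah(z_a)+2\sum_{ab\in E}z_az_b=\sum_ah(z_a)+\sum_{ab\in E}h(z_a+z_b).
\]
On the integers, $h$ vanishes at $0$ and $1$ and is at least $2$ elsewhere. The right side is therefore zero if $z$ is the indicator of an independent set, and at least $2$ otherwise.
\end{proof}

\subsubsection*{The model}

Let $0<x<1<y$ solve $xe^{-x}=ye^{-y}$ and $e^{-x}-e^{-y}=\alpha$. To obtain them, put $x=t/(e^t-1)$ and $y=x+t$ for $t>0$. The first equation then holds, and $e^{-x}(1-e^{-t})$ increases from $0$ to $1$ with positive derivative. Bisection thus computes $x$ and $y$ in time polynomial in the number of digits. Define
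\[
\xi=m^{-30}(\mathcal Q_0+1),\quad p=e^{-x/m},\quad q=\Bigl(\frac{e^{-y}}{1+\xi}\Bigr)^{1/m},\quad r=(1+\delta)^{1/(2D)}.
\]
Then $\xi=O(m^{-27})$, $q=1-O(1/m)$, $q^m\asymp1$, and
\begin{equation}\label{eq:calib}
p^m-q^m=\alpha+q^m\xi .
\end{equation}

Let $Z\ge m^{130}$ be an integer. Vertex $a$ receives a block $I_a$ of $K_a$ hypotheses, each of weight $C_a/K_a$, where $\sum_aC_a=1$. It also receives a parameter $\rho_a$. There are two versions:
\[
\begin{array}{llll}
\text{for }\mathcal D_\delta:&\rho_a=r^{\sigma_a},&K_a=Z,&C_a=1/n;\\[2pt]
\text{for }\mathcal W_\delta:&\rho_a=1,&|K_a-Zr^{-\sigma_a}|\le1,&C_a\propto r^{\sigma_a}.
\end{array}
\]
Divide $[0,1]$ into the following cells, listed from left to right. Each density is constant on each cell.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Cell & Length & Alternative probability in block $a$\\
\midrule
signal & the remainder & the remainder\\
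grade $j$, for $j=D,\dots,-D$ & $q\,d_j\,m^{-10}$ & $\rho_a\,d_j\,r^j\,m^{-20}$\\
neutral & $q(1-m^{-20})$ & $m^{-60}$\\
flag & $q\,m^{-20}$ & $m^{-30}/(\rho_aZ)$\\
veto & $1-p$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The grade cells have total length $O(m^{-9})$. The signal cell has length $p-q-O(m^{-9})\asymp1/m$ and alternative probability $1-o(1)$. The heights in the five rows are of orders $m$, $m^{-10}$, $m^{-60}$, $m^{-10}/Z$ and $0$, so the densities are non-increasing. We restore positivity on the veto cell at the end.

Let $\beta_a$ be the expected number of flags in block $a$ under $P_\emptyset$. In both versions, for some $\omega\asymp1/n$,
\begin{equation}\label{eq:both}
C_a\rho_a=\omega\,r^{\sigma_a},\qquad \beta_a=m^{-30}r^{-\sigma_a}\{1+O(1/Z)\}.
\end{equation}

The reference policy $R^0$ rejects nothing if some $p$-value is a veto. Otherwise it rejects the hypotheses in the signal and grade cells, with one exception. If there is exactly one flag in total, and it lies in block $b$, then in each block $a$ the grades $j\le\sigma_b-\sigma_a$ are retained. The error rate $F_N(R^0)$ depends only on the profile of $N$.

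\begin{lemma}[Error rates of the reference policy]\label{lem:ref}
If $|M|\ne m$, then $F_M(R^0)\le\alpha$. Uniformly over $|M|=m$,
\[
F_M(R^0)=\alpha+q^mm^{-30}\{\mathcal Q_0+1-\mathcal Q(M)\}+O(m^{-35}).
\]
\end{lemma}

\begin{proof}
Let $l=|M|$. An error requires that no null is a veto, and that not all nulls lie in the neutral and flag cells. With $f(t)=e^{-xt}-e^{-yt}$, this gives
\[
F_M(R^0)\le p^l-q^l\le f(l/m)+\xi ,
\]
where we used $(1+\xi)^{-t}\ge1-\xi t$ and $te^{-yt}\le1$. The function $f$ is unimodal, with maximum $f(1)=\alpha$ and $f''(1)=xe^{-x}(x-y)<0$. For $l\ne m$, the difference $\alpha-f(l/m)$ is therefore at least a constant times $m^{-2}$, which exceeds $\xi$.

Now let $l=m$. Then $F_M(R^0)=p^m-q^m-\pr(\mathcal B)$. Here $\mathcal B$ is the event that no null is a signal or a veto, some null is in a grade cell, and all such nulls are retained. This event requires a flag, and the expected number of flags is $O(m^{-19})$. The part of $\mathcal B$ with two or more nulls in grade cells thus has probability $O\{(m\cdot m^{-9})^2m^{-19}\}=O(m^{-35})$.

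Fix a null in block $a$. The probability that it has grade $j$, while all other nulls are neutral or flags, is $q^md_jm^{-10}$. Given this event, the other nulls are flags independently with probability $m^{-20}$. The conditional probability that there is exactly one flag, lying in block $b$, is then
\[
\bigl(M_b-I\{a=b\}\bigr)m^{-20}+O(m^{-30}),
\]
where the remainder includes flags from false hypotheses. Summing over the null, over $b$, and over $j\le\sigma_b-\sigma_a$ gives $q^mm^{-30}\mathcal Q(M)+O(mnD\,m^{-40})$. The claim follows from \eqref{eq:calib}.
\end{proof}

\subsubsection*{One policy is almost optimal against all the relevant profiles}

Put
\[
\lambda=\frac{\omega\,r^{1/2}}{q^mB^2m^{20}}\asymp n^{-9}m^{-20}.
\]

\begin{lemma}\label{lem:bayes}
Uniformly over policies $R$ and profiles $M\in\{B,B+1\}^n$ with $|M|=m$,
\[
\Pi(R)-\lambda F_M(R)\le\Pi(R^0)-\lambda F_M(R^0)+O(m^{-58}).
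\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to typical data.}
Removing neutral, flag and veto hypotheses from $R$ costs $O(m^{-60})$ in power and cannot increase $F_M$. We may therefore assume that $R$ contains only signals and grades. Data with a veto contribute nothing to the power, and $R^0$ makes no error on them. So $R^0$ is optimal there.

Call the data \emph{typical} if they have no veto and at most one flag, and if in every block the count of each signal, grade and neutral cell is within a factor $1\pm m^{-2}$ of its mean under $P_\emptyset$. There are $O(m)$ such counts, each binomial with mean at least $m^{70}/3$. By Chebyshev's inequality, they all lie within half the permitted deviation except with $P_\emptyset$-probability $O(m^{-65})$. Making $m$ hypotheses true changes each count by at most $m$. The count conditions therefore also fail with probability $O(m^{-65})$ under $P_N$, for $|N|=m$.

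Two or more flags occur with probability $O(n^2m^{-60})$ under $P_\emptyset$ and $O(m^{-38})$ under $P_N$. Since $\lambda=O(m^{-20})$, atypical data without a veto contribute $O(m^{-58})$ to either side.

On data without a veto, $P_N$ has density $w^N$ with respect to $P_\emptyset$. By \eqref{eq:esp}, it remains to show that for typical data $R^0$ maximises $c(R)+\lambda L_M([K]\setminus R)$ over sets $R$ of signals and grades.

\emph{Step 2: the cost of one more rejection.}
Let $i\in I_a\setminus R$ be a signal or a grade. Put $A_b=I_b\setminus(R\cup\{i\})$, and abbreviate $e_l(w_{i'}:i'\in A)$ to $e_l(A)$. Adding $i$ to $R$ gains $C_a/K_a$ and costs
\[
\lambda\,w_i\,\frac{e_{M_a-1}(A_a)}{\binom{K_a}{M_a}}\prod_{b\ne a}\frac{e_{M_b}(A_b)}{\binom{K_b}{M_b}} .
\]
Let $A_b'$ be $A_b$ without its flag, if any, and let $\theta_b=e_1(A_b')/K_b$. A whole cell contributes its length, times $1+O(m^{-2})$, to $\theta_b$. The neutral cell is always present. Hence
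\[
q-O(m^{-2})\le\theta_b\le1+m^{-2},
\]
and $\theta_b=q+O(m^{-2})$ if $R$ contains every signal. It follows that $\Theta=\prod_b\theta_b^{M_b}$ is always $O(1)$, and equals $q^m\{1+O(1/m)\}$ if $R$ contains every signal.

For non-negative numbers with maximum $\bar w\le e_1/l$, summing over ordered tuples of distinct indices gives $(e_1-l\bar w)^l\le l!\,e_l\le e_1^l$. On $A_b'$ we have $\bar w=O(m^{60})$. Thus, for $l\le m$,
\[
e_l(A_b')=\frac{(K_b\theta_b)^l}{l!}\{1+O(m^{-68})\},\qquad
\binom{K_b}{l}=\frac{K_b^l}{l!}\{1+O(m^{-68})\}.
\]
A flag in block $b$ has $w$-value $w_{\rm f}=qm^{-20}K_b/\beta_b$, and in its presence $e_l(A_b)=e_l(A_b')+w_{\rm f}\,e_{l-1}(A_b')$. For $l\in\{B-1,B,B+1\}$, \eqref{eq:both} then gives
\[
e_l(A_b)/e_l(A_b')=Bm^{10}r^{\sigma_b}\{1+O(1/B)\}.
\]
Let $\Phi=Bm^{10}r^{\sigma_b}$ if there is a flag in block $b$, and $\Phi=1$ if there is no flag. Combining these estimates,
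\begin{equation}\label{eq:ratio}
\frac{\text{cost}}{\text{gain}}=\frac{\lambda\,w_i\,B\,\Theta\,\Phi}{C_a}\{1+O(1/B)\}.
\end{equation}

\emph{Step 3: the maximiser.}
For a signal, $w_i\le1$ and \eqref{eq:ratio} is $O(m^{-10})$, whatever $R$ is. Every maximiser therefore contains all the signals.

Suppose that $R$ contains all the signals and that $i$ has grade $j$. By \eqref{eq:both}, $w_i/C_a=qm^{10}/(\omega r^{j+\sigma_a})$. With no flag, \eqref{eq:ratio} is again $O(m^{-10})$. With a flag in block $b$, it equals
\[
r^{\,1/2+\sigma_b-\sigma_a-j}\{1+O(n^{-4})\}.
\]
Since $r^{1/2}-1\asymp n^{-3}$, this exceeds one if $j\le\sigma_b-\sigma_a$ and is less than one otherwise. These conclusions hold whichever other grades are in $R$. The maximiser is thus $R^0$.
\end{proof}

\subsubsection*{Completion of the proof}

If there is no independent set of size $k$, Lemmas~\ref{lem:quad} and~\ref{lem:ref} show that $R^0$ is valid. Then $\Pi^*\ge\Pi(R^0)$.

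If there is one, they give $M\in\{B,B+1\}^n$ with $|M|=m$ and $F_M(R^0)\ge\alpha+q^mm^{-30}/2$. Every valid $R$ has $F_M(R)\le\alpha$. Lemma~\ref{lem:bayes} and $n^9\le m^2$ now give
\[
\Pi^*\le\Pi(R^0)-\lambda q^mm^{-30}/2+O(m^{-58})\le\Pi(R^0)-m^{-53}.
\]
The number $\Pi(R^0)$ is a sum of $O(n^2D)$ explicit products of weights and cell probabilities. It can be computed within $m^{-55}$ in time polynomial in $K$.

We next make the model rational and regular, noting that $K\ge Z$. Round the breakpoints, heights and weights to multiples of $K^{-6}$, and renormalise. This preserves the order of the heights. Then replace each $g_i$ by $(1-K^{-2})g_i(u)+K^{-2}(3/2-u)$. The new densities lie between $K^{-2}/2$ and $K$, and satisfy $|g_i(u)-g_i(u')|\ge K^{-2}|u-u'|$. Since $r^{2(\sigma_n-\sigma_1)}\le(1+\delta)^{2/3}$, the two versions belong to $\mathcal D_\delta$ and $\mathcal W_\delta$ respectively.

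Every $P_N$ has moved by $O(1/K)$ in total variation, and the weights by $O(1/K)$ in sum. A policy valid in either model becomes valid in the other after scaling by $1-O(1/K)$. So $\Pi^*$ has changed by $O(1/K)=O(m^{-130})$. Consequently, an estimate of the new $\Pi^*$ within $m^{-54}$ decides the independent set problem.

For (a), take $Z=m^C$ with an integer $C\ge\max(130,55/\delta)$. The reduction takes polynomial time, and $K^{-\delta}\le m^{-55}$.

For (b), the power of such a procedure lies in $[\Pi^*-m^{-55},\Pi^*]$. It reads polynomially many digits of the $p$-values, and these can be simulated under $P_\emptyset$ with exponentially small error. Averaging $c(R)$ over $O(m^{110})$ runs estimates the power within $m^{-55}$ with probability at least $2/3$. This puts an NP-complete problem in BPP.

For the first claim of (c), take $Z=2^{\lceil\sqrt n\rceil}$. Then $(\log K)^{-600}=O(n^{-300})$, which is less than $m^{-55}$, and the same simulation takes time $2^{O(\sqrt n)}$. For the second claim, take $Z=m^{130}$ and $\eps=m^{-55}$. The model has at most $n$ types, so the simulation takes time $2^{o(n)}$. Either conclusion contradicts the hypothesis.\qed

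\subsection{Proof of Theorem~\ref{thm:mono}}\label{sec:mono}

For $i\notin R$,
\[
S_\mu(R\cup\{i\},u)-S_\mu(R,u)=c_i-\sum_{N\ni i,\ N\cap R=\emptyset}\mu_Nw^N .
\]
This increment is non-decreasing in $R$, and non-increasing in $\mu$ and $u$. Let $\mu\le\mu'$ and $u\le u'$. For any sets $A$ and $A'$, adding the elements of $A'\setminus A$ one at a time gives
\begin{equation}\label{eq:topkis}
S_\mu(A\cup A',u)-S_\mu(A,u)\ge S_{\mu'}(A',u')-S_{\mu'}(A\cap A',u').
\end{equation}
With $(\mu',u')=(\mu,u)$ this is supermodularity. It implies that a union of maximisers is a maximiser, so a largest one exists. Now take $A=R^\mu(u)$ and $A'=R^{\mu'}(u')$. The right side of \eqref{eq:topkis} is non-negative, so $A\cup A'$ maximises $S_\mu(\cdot,u)$. Hence $A'\subseteq A$.

The last assertion uses the following lemma, whose proof is a standard drift argument \citep[see][]{Neely}. Let $\pi_1,\dots,\pi_J$ be any distributions on subsets of $[K]$. Put $F_j=\sum_N\pi_j(N)F_N$, and let $R^\lambda$ be $R^\mu$ with $\mu=\sum_j\lambda_j\pi_j$. Start from $\lambda^{(0)}=0$. At step $t$ and for each $j$, draw $N\sim\pi_j$ and $x\sim P_N$, and set
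\[
X_j^{(t)}=I\{R^{\lambda^{(t)}}(x)\cap N\ne\emptyset\},\qquad
\lambda_j^{(t+1)}=\max\{0,\lambda_j^{(t)}+\eta(X_j^{(t)}-\alpha)\}.
\]
Let $\bar R$ be the randomised policy $R^{\lambda^{(t^*)}}$, with $t^*$ independent and uniform on $\{0,\dots,T-1\}$. It is monotone by the first part of the theorem.

\begin{lemma}\label{lem:drift}
If $0<\zeta\le1$, $\eta=\zeta/J$ and $T\ge3J/\zeta^3$, then $\Pi(\bar R)\ge\Pi^*-\zeta$ and $F_j(\bar R)\le\alpha+\zeta$ for every $j$.
\end{lemma}

\begin{proof}
By \eqref{eq:lagr}, $R^\lambda$ maximises $\Pi-\sum_j\lambda_jF_j$ over all policies. Comparing it with valid policies gives
\[
\sum_j\lambda_j\{F_j(R^\lambda)-\alpha\}\le\Pi(R^\lambda)-\Pi^*.
\]
Given the past, $X_j^{(t)}$ has mean $F_j(R^{\lambda^{(t)}})$. Therefore
\[
\E\|\lambda^{(t+1)}\|_2^2\le\E\|\lambda^{(t)}\|_2^2+2\eta\{\E\,\Pi(R^{\lambda^{(t)}})-\Pi^*\}+\eta^2J .
\]
Summing over $t$,
\[
0\le\E\|\lambda^{(T)}\|_2^2\le\eta T\,[\,2\{\Pi(\bar R)-\Pi^*\}+\zeta\,]\le3\eta T ,
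\]
which proves the power bound. Also $\lambda_j^{(T)}\ge\eta\sum_{t<T}(X_j^{(t)}-\alpha)$. Taking expectations,
\[
F_j(\bar R)-\alpha\le\E\lambda_j^{(T)}/(\eta T)\le\{3/(\eta T)\}^{1/2}\le\zeta .\qedhere
\]
\end{proof}

Apply the lemma to the point masses at all subsets $N$, and scale $\bar R$ by $\alpha/(\alpha+\zeta)$. This gives valid monotone policies whose powers tend to $\Pi^*$ as $\zeta\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:stable}}\label{sec:stable}

Put $\zeta=K\kappa/\alpha$. We may assume that $5\eps+2\zeta<1$. Let $R$ be a valid monotone policy for $(G_i)$. We convert it into a policy for $(G_i')$.

\emph{Step 1: auxiliary distributions.}
Suppress the index $i$, and define on $[0,1]$
\begin{align*}
\Lambda(s)&=\min\{2s,G(s)\},&\phi(s)&=(1-\eps)s+\eps\Lambda(s),\\
\Gamma(s)&=\min\{2G(s)-s,1\},&\chi(s)&=(1+\eps)G(s)-\eps\Gamma(s).
\end{align*}
The functions $\Lambda$ and $\Gamma$ are continuous and concave, vanish at $0$, and attain their maximum $1$ at $s=1$. They are therefore distribution functions, with densities at most $2$ and $2g$ respectively. It follows that $\phi$ and $\chi$ are continuous, strictly increasing distribution functions, and that $\chi$ has density at least $(1-\eps)g$. Condition \eqref{eq:imitate} reads
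\begin{equation}\label{eq:im2}
G'\{\phi(s)+\kappa\}+\kappa\ge\chi(s).
\end{equation}

\emph{Step 2: the new policy and its power.}
Let $u'$ be the data in the primed model. \emph{Mask} each hypothesis independently with probability $\eps/(1+\eps)$. If $i$ is masked, draw $x_i$ afresh from $\Gamma_i$. Otherwise put
\[
x_i=\chi_i^{-1}\bigl(\min\{1,G_i'(u_i')+\kappa\}\bigr).
\]
Let $R'$ consist of the unmasked members of $R(x)$.

For a false hypothesis, $G_i'(u_i')$ is uniform. If $\kappa$ were replaced by zero in the last display, $x_i$ would have distribution function $(\chi_i+\eps\Gamma_i)/(1+\eps)=G_i$. Given $x_i$, the hypothesis would then be unmasked with probability at least $(1-\eps)/(1+\eps)\ge1-2\eps$. The shift by $\kappa$ changes the law of each coordinate and its mask by at most $\kappa$ in total variation. Hence the power of $R'$ in the primed model is at least
\begin{equation}\label{eq:pow}
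(1-2\eps)\Pi(R)-K\kappa .
\end{equation}

\emph{Step 3: a smaller data vector.}
Fix a set $N$ of true nulls, and define $y$ as follows. If $i$ is masked, put $y_i=x_i$. If $i\notin N$ is unmasked, put $y_i=\chi_i^{-1}\{G_i'(u_i')\}\le x_i$. If $i\in N$ is unmasked, put $y_i=\phi_i^{-1}\{(u_i'-\kappa)\bmod1\}$. In the last case $y_i$ has distribution function $\phi_i$, and \eqref{eq:im2} gives $y_i\le x_i$ unless $u_i'\le\kappa$. By monotonicity, the error rate of $R'$ is at most $K\kappa+\pr(\mathcal E)$, where
\[
\mathcal E=\{R(y)\text{ contains an unmasked member of }N\}.
\]

\emph{Step 4: thinning.}
For $i\notin N$, $y_i$ has distribution function $G_i$. For $i\in N$, the mask and $y_i$ can be generated by first drawing one of four latent components, independently across $i$:
\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
Component & 1 & 2 & 3 & 4\\
\midrule
Probability, multiplied by $1+\eps$ & $1-2\eps$ & $\eps$ & $\eps$ & $\eps$\\
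Masked & no & no & no & yes\\
Distribution of $y_i$ & uniform & uniform & $\Lambda_i$ & $\Gamma_i$\\
\bottomrule
\end{tabular}
\end{center}
Let $N'\subseteq N$ be the set of indices in component~1. Given $N'$, the coordinates of $y$ are independent, and those in $N'$ are uniform. Those in $N\setminus N'$ have distribution function
\[
\{s+\Lambda_i(s)+\Gamma_i(s)\}/3\le\{s+G_i(s)+2G_i(s)-s\}/3=G_i(s).
\]
Fact~A, applied conditionally on $N'$, gives $\pr\{R(y)\cap N'\ne\emptyset\}\le\alpha$.

Now condition instead on $y$, the masks and the randomisation of $R$. On $\mathcal E$, consider the least unmasked $i\in R(y)\cap N$. Since $\Lambda_i$ has density at most $2$, this index lies in $N'$ with conditional probability at least $(1-2\eps)/(1+\eps)\ge1-3\eps$. Therefore $\pr(\mathcal E)\le\alpha/(1-3\eps)$.

All error rates of $R'$ are thus at most $\alpha/(1-3\eps)+\alpha\zeta$, and scaling by $(1-3\eps)(1-\zeta)$ makes $R'$ valid. By Theorem~\ref{thm:mono}, $\Pi(R)$ can be taken arbitrarily close to $\Pi^*=\Pi^*(G_1,\dots,G_K)$. Since $K\kappa\le\zeta\Pi^*$, \eqref{eq:pow} shows that the optimal power in the primed model is at least
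\[
(1-3\eps)(1-\zeta)(1-2\eps-\zeta)\,\Pi^*\ge(1-5\eps-2\zeta)\,\Pi^* .
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:types}}\label{sec:types}

\begin{lemma}[Thinning a profile]\label{lem:thin}
Let $R$ be monotone. If the profiles $M$ and $M'$ satisfy $(1-\eps)M_a\le M_a'\le M_a$ for all $a$, then $F_{M'}(R)\ge(1-\eps)F_M(R)$.
\end{lemma}

\begin{proof}
Draw $N\sim\pi_M$ and $u\sim P_N$. Given $N$, and independently of $u$, choose $N'$ uniformly among the subsets of $N$ with profile $M'$. Put $u_i'=G_i^{-1}(u_i)\le u_i$ for $i\in N\setminus N'$, and $u_i'=u_i$ otherwise. Then $N'\sim\pi_{M'}$, and $u'\sim P_{N'}$ given $N'$. With common randomisation, $R(u)\subseteq R(u')$. When $R(u)\cap N$ is non-empty, its least element lies in $N'$ with conditional probability at least $1-\eps$.
\end{proof}

Before its final scaling, Algorithm~\ref{alg:main} is the policy $\bar R$ of Lemma~\ref{lem:drift} with $\zeta=\eps\alpha$. So $\Pi(\bar R)\ge(1-\eps)\Pi^*$, and $F_M(\bar R)\le(1+\eps)\alpha$ for $M\in\mathcal J$.

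For an integer $l\ge1$, take the largest $j$ with $(1-\eps)^{-j}\le l$. Then $\lceil(1-\eps)^{-j}\rceil$ lies between $(1-\eps)l$ and $l$. Lemma~\ref{lem:thin} therefore gives $F_M(\bar R)\le\alpha(1+\eps)/(1-\eps)$ for every profile $M$. The largest maximiser $R^\lambda$ is equivariant under permutations within blocks, so $F_N(\bar R)=F_M(\bar R)$ whenever $N$ has profile $M$. The scaled policy is thus valid. Its power is at least $(1-\eps)^2(1+\eps)^{-1}\Pi^*\ge(1-3\eps)\Pi^*$.

Each coordinate of the grid takes at most $2+\eps^{-1}\log K$ values, which bounds $J$. By \eqref{eq:esp} and the usual recurrence for $e_l$, one evaluation of $S_\mu$ costs $O(K^2+nJ)$ operations. A supermodular function on the subsets of $[K]$ can be maximised with $K^{O(1)}$ evaluations and arithmetic operations \citep{Schrijver,IFF}. An index belongs to the largest maximiser exactly when forcing it into $R$ leaves the maximum unchanged. So $R^\lambda(x)$ can be computed in $JK^{O(1)}$ operations, and the algorithm does this at most $TJ$ times.\qed

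\subsection{Proof of Theorem~\ref{thm:vc}}\label{sec:vc}

We prove the bound $(1-12\eps)\Pi^*$ for $\eps\le1/36$. The theorem follows on replacing $\eps$ by $\eps/12$. Put $\kappa=\eps\alpha/K$.

For $x,y\ge0$, say that a power curve $G$ \emph{covers} $(x,y)$ if the point
\begin{equation}\label{eq:point}
(s,v)=\Bigl(\frac{x}{x+y+1},\ \frac{x+1}{x+y+1}\Bigr)
\end{equation}
satisfies $v\le G(s)$. Increasing $x$ moves this point along a line towards $(1,1)$, and increasing $y$ moves it along a line towards $(0,0)$. Since $G$ is concave, a covered pair remains covered when either coordinate increases.

Let $\mathcal A$ consist of the numbers $\kappa(1+\eps)^j$, $j\ge0$, up to the first that exceeds $1/\kappa$. Then $|\mathcal A|=O(\ell)$. The \emph{signature} of $G$ is the set of pairs in $\mathcal A^2$ that it covers.

\begin{lemma}\label{lem:grid}
If the signature of $G'$ contains that of $G$, then $G'$ $(\eps,\kappa)$-imitates $G$.
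\end{lemma}

\begin{proof}
Fix $s$, and put $v=G(s)$ and $\Delta=v-s$. If $\Delta\le\kappa$, then $G'(s)\ge s\ge v-\kappa$, and \eqref{eq:imitate} holds.

Otherwise $G$ covers $(x,y)=(s/\Delta,(1-v)/\Delta)\in[0,1/\kappa]^2$. Rounding both coordinates up to $\mathcal A$ gives a pair covered by $G$, and hence by $G'$. So $G'$ also covers the larger pair $((1+\eps)x+\kappa,(1+\eps)y+\kappa)$. The corresponding point $(s',v')$ satisfies
\[
s'=\frac{(1+\eps)s+\kappa\Delta}{1+\eps(1-\Delta)+2\kappa\Delta}\le s+\eps s\Delta+\kappa .
\]
In the same way, $1-v'\le1-v+\eps(1-v)\Delta+\kappa$. A product of two numbers in $[0,1]$ is at most their minimum, so $G'(s')\ge v'$ implies \eqref{eq:imitate}.
\end{proof}

Let $G_i^\circ$ be the least concave majorant of $(0,0)$, $(1,1)$ and the points \eqref{eq:point} in the signature of $G_i$. Those points have $0<s<v<1$, so $G_i^\circ$ is a polygonal power curve with positive, finite slopes. It depends only on the signature, it covers every pair in the signature, and $G_i^\circ\le G_i$. By Lemma~\ref{lem:grid} and Theorem~\ref{thm:stable}, the optimal power $\Pi^\circ$ of the model $(G_i^\circ,c_i)$ satisfies $\Pi^\circ\ge(1-7\eps)\Pi^*$.

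Replace each weight below $\kappa$ by zero, and round the others down to a power of $1-\eps$. The rounded weights satisfy
\[
(1-\eps)c(R)-\eps\alpha\le\tilde c(R)\le c(R)\qquad\text{for all }R\subseteq[K].
\]
Since $\Pi^\circ\ge\alpha$, their optimal value is at least $(1-2\eps)\Pi^\circ$. Apply Theorem~\ref{thm:types} to the curves $G_i^\circ$ and the weights $\tilde c_i$, normalised to sum to one. This gives a monotone policy $R$ that is valid for $(G_i^\circ)$. Its power under the original weights is at least
\[
(1-3\eps)(1-2\eps)(1-7\eps)\,\Pi^*\ge(1-12\eps)\,\Pi^* .
\]

Given the observed $p$-values, apply $R$ to $u_i^\circ=(G_i^\circ)^{-1}\{G_i(u_i)\}$. This map is increasing, so the resulting procedure is monotone. For a false hypothesis $u_i^\circ$ has distribution function $G_i^\circ$, so the power is unchanged. For a true hypothesis $u_i^\circ\ge u_i$, so the procedure is valid by Fact~A.

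It remains to count operations. A class of VC dimension $d$ cuts out at most $(l+1)^d$ subsets from any $l$ points \citep{Sauer}. There are thus at most $(|\mathcal A|^2+1)^d$ signatures. There are $O(\ell)$ rounded weights, so the number of types is $n=O(\ell^{2d+1})$. In Theorem~\ref{thm:types} we then have $\log J=O(\ell^{2d+1}\log\ell)$. The remaining factors, including the cost of constructing the $G_i^\circ$, are $\exp\{O(\ell)\}$.\qed

\end{document}
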